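# An Extended Formulation for Master/Slave-Matchings with Arbitrary Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hefner and Kleinschmidt described the master/slave-matching polytope for dependence digraphs whose components have at most two nodes. We give a complete linear description, with auxiliary variables, for every dependence digraph, and more generally for arbitrary rules on pairs of nodes combined with disjoint capacity constraints. On $n$ nodes it consists of at most $n^{3t}$ blossom systems, where $t$ counts mutually independent obstructions of at most three nodes. Their theorem is a case with $t=0$. For bounded $t$ the polytope can be separated in polynomial time. On every hereditary class with unbounded $t$ the weighted problem is NP-hard, the graph and the capacity constraints being part of the input.

## 1. Introduction

Weighted matching can be solved in polynomial time, but simple conditions on the set of matched nodes can make it hard. Such conditions are common in manpower scheduling, where filling one job may require or exclude filling another. We describe the resulting polytopes for all conditions that involve two nodes at a time.

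Let $G=(V,E)$ be a loopless graph with $V=\{1,\dots,n\}$ and weights $c\in\mathbb Z_+^E$. In the *master/slave-matching* (*MS-matching*) problem we are also given a *dependence digraph* $D$ on $V$. An arc $(u,v)$ requires the master $v$ to be matched whenever its slave $u$ is. We seek a matching of maximum weight that respects all arcs. Let $k(D)$ be the largest number of nodes in a weak component of $D$. A *capacity constraint* permits at most $r_i$ matched nodes in a set $U_i$; the sets $U_i$ are pairwise disjoint.

Our starting point is the following result from [HK1] and [HK2].

**Theorem 1** (Hefner and Kleinschmidt).

- (i) *If $k(D)\le2$, the convex hull of the MS-matchings is described by the nonnegativity, degree and dependence constraints and the MS-blossom inequalities.*
- (ii) *MS-matching is NP-hard for $k(D)=3$.*
- (iii) *With capacity constraints it is NP-hard for $k(D)=2$.*

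We extend (i) to all $D$, with capacity constraints, and identify the structure responsible for (ii) and (iii).

We use a more general model. Every node $v$ has two *literals*: $v$, which is true if the node is matched, and its negation $\bar v$. A *rule digraph* $D$ has the literals as its nodes. An arc $(p,q)$ requires $q$ to be true whenever $p$ is, and it is always accompanied by the arc $(\bar q,\bar p)$. Thus we can also say that two jobs exclude each other, or that one of them must be filled. Dependence digraphs are the case in which no arc joins a positive and a negative literal.

The capacity constraints $\mathcal U$ are now given by sets $U_i$ of literals, of which at most $r_i\in\mathbb Z_+$ may be true. Each node may occur at most once in all these sets together, and $U$ denotes the set of nodes that occur. A matching is *feasible* if it obeys $D$ and $\mathcal U$.

Write $p\to q$ if $D$ has a directed path from $p$ to $q$. We assume throughout that $p\to\bar p$ never holds. This loses nothing. The literals with $p\to\bar p$ must be false, and every predecessor of such a literal is again of this kind. We may therefore delete all arcs at their nodes and require these literals to be false, which only selects a face of the polytope.

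Two distinct nodes are *related* if $p\to q$ for a literal $p$ of one and a literal $q$ of the other. The related pairs form a graph $R$ on $V$. A *knot* is

- a set of three nodes which induces a path in $R$, or
- a set of three nodes with literals $p\to q\to s$, one for each node, or
- a related pair which meets $U$.

Two node sets are *independent* if they are disjoint and no edge of $R$ joins them. Our parameter is

$$t=t(D,U):=\text{the maximum number of pairwise independent knots.}$$

For a dependence digraph without capacity constraints, the knots are the connected triples of $R$. In that case $t=0$ means exactly $k(D)\le2$. Already $t\le1$ allows components of any size:

- Suppose the jobs are time intervals, and a job may be filled only if all jobs that end before it starts are filled. Then no two edges of $R$ are independent, so $t\le1$ for all capacity constraints.
- Suppose the nodes are divided into stages, each carrying a dependence digraph with $k\le2$, and every node is a slave of all nodes in earlier stages. If $U=\emptyset$, every knot meets two stages, so again $t\le1$.

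The closest polyhedral result is the theorem of Edmonds and Johnson [EJ] on bidirected matching. It yields the case $t=0$, and we build on it. Later work includes a min-max theorem for a bipartite case with $k(D)=2$ [H], and complete descriptions for laminar matroid parity [KLM] and for bipartite matching with one quadratic term [W]. The algorithm of [KKR] handles unweighted problems with even delta-matroid constraints, but the sets permitted by a connected dependence digraph on three nodes do not form a delta-matroid. Rules on pairs of edges are studied in [DPSW]. We know of no earlier extension of Theorem 1(i) to $k(D)\ge3$.

We use two further known ideas. One is Balas' formulation for a union of polytopes [B]. The other is the *amiable family* of Lozin and Mosca [LM], a small family of induced unions of cliques that covers all stable sets of a graph. Lemma 3 adapts to rule digraphs its construction in [GLMN, Lemma 8], where it is combined with bipartite matching to solve colouring problems.

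Section 2 gives the description, which has at most $n^{3t}$ blossom systems. Section 3 treats separation. It also shows that bounded $t$ is the exact condition for polynomial solvability on hereditary classes unless P = NP, and that the exponent must be linear in $t$ under the Exponential Time Hypothesis.

## 2. The Polytope $MSM(G,D,\mathcal U)$

For $W\subseteq V$ let $\delta(W)$ be the set of edges with exactly one end in $W$, and $E(W)$ the set of edges with both ends in $W$. We write $x(F)=\sum_{e\in F}x_e$, and similarly for other vectors. The incidence vector of a matching $M$ is $\chi^M$, and

$$MSM(G,D,\mathcal U):=\operatorname{conv}\{\chi^M\mid M\text{ is a feasible matching}\}.$$

**Conflicts.** Negation maps each strong component of $D$ to a different one. Order the literals within each strong component so that negation reverses these orders. For $p\ne q$ write $p\prec q$ if $p\to q$ and, in case also $q\to p$, the literal $p$ comes first in their component. Then $\prec$ is a strict partial order, it only compares literals of different nodes, and $p\prec q$ is equivalent to $\bar q\prec\bar p$.

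We say that $p$ and $q$ *conflict* if $p\prec\bar q$. This relation is symmetric, and conflicting literals are never both true in a feasible matching. Two nodes are related if and only if they have conflicting literals. By transitivity,

$$\text{if } p'\prec p \text{ and } p \text{ conflicts with } q,\text{ then } p' \text{ conflicts with } q. \tag{$*$}$$

**Simple sets.** An *obstacle* is

- (a) a set of three nodes which induces a path in $R$, or
- (b) a pair of nodes with literals $p,q$ such that $p\prec s\prec\bar q$ for some literal $s$, or
- (c) a related pair which meets $U$.

Obstacles are connected in $R$. A set $S\subseteq V$ is *simple* if it contains no obstacle.

Let $S$ be simple and $v\in V$. At most one literal of $v$ conflicts with a literal of a node in $S$. Indeed, if $v$ conflicts with $p$ and $\bar v$ with $q$, then $p\prec\bar v\prec\bar q$, so the nodes of $p$ and $q$ form an obstacle of type (b). If $v$ is related to a node of $S$, we denote this unique literal by $\ell_S(v)$. If $S$ is a maximal simple set, then $\ell_S(v)$ is defined for every $v\notin S$.

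By (a), every component $C$ of $R[S]$ is a complete graph. If $|C|\ge2$, the literals in $L_C:=\{\ell_S(v)\mid v\in C\}$ conflict pairwise, so at most one of them is true. This is a clique constraint as in [JP]. By (c), such a component avoids $U$.

The *groups* of $S$ are these sets $L_C$, with bound $r(L_C):=1$, and the sets $U_i$, with bound $r(U_i):=r_i$. No node occurs twice in the groups. For a set $J$ of groups let $V(J)$ be the set of their nodes. For a group $L$ let $b(L)$ be $r(L)$ minus the number of positive literals in $L$.

**Packings.** A *packing* is a possibly empty set of pairwise independent obstacles. Let $\pi$ be the number of packings. For an obstacle $O$, let $N[O]$ consist of $O$ and its neighbours in $R$. Let $O^*$ consist of the largest node $\max O$ and the nodes of $O$ unrelated to it. The set $O^*$ is *stable*, that is, it contains no related pair.

Let $Y\subseteq V$, and let $\mathcal O$ be a packing of obstacles contained in $Y$. We define a simple set $S_Y(\mathcal O)$ greedily. Start with the stable set $\bigcup_{O\in\mathcal O}O^*$ and scan the nodes $v\in Y$ in increasing order. Skip $v$ if $v\in N[O]$ and $v\le\max O$ for some $O\in\mathcal O$. Otherwise add $v$ if the set remains simple.

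For each packing $\mathcal O$ choose one maximal simple set containing $S_V(\mathcal O)$. Let $\mathcal S$ be the family of the chosen sets. It depends only on $D$ and $U$.

For each $S\in\mathcal S$ we introduce variables $x^S\in\mathbb R^E$ and $\lambda_S\in\mathbb R$, with the abbreviations

$$z^S_v:=x^S(\delta(v)),\qquad z^S_{\bar v}:=\lambda_S-x^S(\delta(v)).$$

**Theorem 2.** *We have $|\mathcal S|\le\pi\le n^{3t}$. A vector $x\in\mathbb R^E$ belongs to $MSM(G,D,\mathcal U)$ if and only if there are $x^S$ and $\lambda_S$, $S\in\mathcal S$, with*

$$x=\sum_{S\in\mathcal S}x^S,\qquad\sum_{S\in\mathcal S}\lambda_S=1, \tag{1}$$

*such that for every $S\in\mathcal S$:*

$$x^S\ge0,\quad\lambda_S\ge0,\quad z^S_{\bar v}\ge0\quad\text{for all }v\in V, \tag{2}$$

$$z^S(L)\le r(L)\,\lambda_S\quad\text{for all groups }L\text{ of }S, \tag{3}$$

$$z^S_{\ell_S(v)}=0\quad\text{for all }v\in V\setminus S, \tag{4}$$

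$$z^S_p\le z^S_q\quad\text{for all arcs }(p,q)\text{ of }D, \tag{5}$$

$$x^S(\delta(W))+\sum_{v\in W\triangle V(J)}z^S_{\bar v}+\sum_{L\in J}\bigl(r(L)\lambda_S-z^S(L)\bigr)\ \ge\ \lambda_S \tag{6}$$

*for all $W\subseteq V$ and all sets $J$ of groups of $S$ such that $|W|+\sum_{L\in J}b(L)$ is odd.*

The proof uses three lemmas. The first treats a single set $S$. The other two show that every feasible matching is accounted for by some $S\in\mathcal S$.

**Lemma 1.** *Let $S$ be a maximal simple set, and let $Q_S$ be the set of solutions $x^S$ of (2)–(6) with $\lambda_S=1$. Then $Q_S$ is the convex hull of the feasible matchings in which $\ell_S(v)$ is false for all $v\notin S$.*

*Proof.* We use the following form of the theorem of Edmonds and Johnson ([EJ], see also [S, Chapter 36]). Let $B$ be a $\{0,\pm1\}$-matrix with at most two nonzero entries per column, and let $\beta$ be integral. The convex hull of the integral solutions of $B\xi=\beta$, $\xi\ge0$ is obtained by adding one inequality for each set $Z$ of rows with $\beta(Z)$ odd. This inequality says that the variables whose columns have exactly one nonzero entry in $Z$ sum to at least 1.

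Drop the superscript $S$, and put $y_v:=z_{\bar v}$ and $\sigma_L:=r(L)-z(L)$. Then (2) and (3) say that $x,y,\sigma\ge0$ and

$$\begin{aligned}x(\delta(v))+y_v&=1&&\text{for all }v\in V,\\ \sum_{\bar v\in L}y_v-\sum_{v\in L}y_v+\sigma_L&=b(L)&&\text{for all groups }L.\end{aligned} \tag{7}$$

No node occurs twice in the groups, so the theorem applies to (7). A set of rows consists of a node set $W$ and a set $J$ of groups. The variables with exactly one nonzero entry in these rows are $x_e$ for $e\in\delta(W)$, $y_v$ for $v\in W\triangle V(J)$, and $\sigma_L$ for $L\in J$. The added inequalities are therefore (6). Hence (2), (3) and (6) describe the convex hull $P$ of the matchings that satisfy (3).

The equations (4) define a face $P'$ of $P$. We claim that $z_p+z_q\le1$ holds on $P'$ whenever $p$ and $q$ conflict. Let $u$ and $v$ be the nodes of $p$ and $q$.

- If $u,v\in S$, then $p$ and $q$ lie in the same group $L_C$, and (3) applies.
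- If exactly one of the nodes lies in $S$, say $v$, then $p=\ell_S(u)$ and $z_p=0$.
- Let $u,v\notin S$. If $p=\ell_S(u)$, then $z_p=0$. Otherwise $\bar p=\ell_S(u)$. Since $q\prec\bar p$, property $(*)$ gives $q=\ell_S(v)$, and $z_q=0$.

This proves the claim. Equivalently, $z_p\le z_q$ holds on $P'$ whenever $p\prec q$.

Now consider an arc $(p,q)$ of $D$ with $p\ne q$. If $p\prec q$, its inequality (5) is redundant on $P'$. Otherwise $q\prec p$, and (5) makes the valid inequality $z_q\le z_p$ tight. So $Q_S$ is a possibly empty face of $P'$. It is therefore the convex hull of the matchings satisfying (3)–(5), which are the matchings named in the lemma. $\square$

The next lemma is in essence the familiar fact that every vertex of a median graph lies in a maximal cube. We prove it directly.

**Lemma 2.** *For every feasible matching there is a stable set $I$ such that the false literal of each node outside $I$ conflicts with a literal of a node in $I$.*

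*Proof.* Call a true literal *minimal* if no true literal precedes it in $\prec$. Among the nodes of the minimal literals choose a maximal stable set $I$.

Let $v\notin I$ have the true literal $s$, and choose a minimal literal $p\preceq s$. If the node of $p$ lies in $I$, then $p\prec s$, so $\bar s$ conflicts with $p$.

Otherwise the node of $p$ is related to a node of $I$, whose true literal $q$ is minimal. The literals $p$ and $q$ do not conflict, since both are true. A conflict between $p$ and $\bar q$ would mean $p\prec q$, and one between $\bar p$ and $q$ would mean $q\prec p$. Both contradict minimality. Hence $\bar p$ conflicts with $\bar q$. As $\bar s\preceq\bar p$, property $(*)$ shows that $\bar s$ conflicts with $\bar q$. $\square$

**Lemma 3.** *For every $Y\subseteq V$ and every stable set $I\subseteq Y$ there is a packing $\mathcal O$ of obstacles in $Y$ with $I\subseteq S_Y(\mathcal O)$.*

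*Proof.* We use induction on $|Y|$, the case $Y=\emptyset$ being trivial. Let $v:=\max Y$. By induction there is a packing $\mathcal O'$ in $Y\setminus\{v\}$ with

$$I\setminus\{v\}\subseteq S':=S_{Y\setminus\{v\}}(\mathcal O').$$

The set $S_Y(\mathcal O')$ equals $S'\cup\{v\}$ if this set is simple, and $S'$ otherwise. So we are done unless $v\in I$ and $S'\cup\{v\}$ is not simple. In that case we find an obstacle $O\subseteq S'\cup\{v\}$ with

$$v\in O\quad\text{and}\quad I\cap N[O]\subseteq O^*. \tag{8}$$

Suppose first that some $u\in S'$ is related both to $v$ and to a node $w\in I\setminus\{v\}$. Then $O:=\{v,u,w\}$ induces a path, and $O^*=\{v,w\}$. No node of $I$ is related to $v$ or $w$; in particular $u\notin I$. A node of $I\setminus\{v\}$ related to $u$ lies in the same component of $R[S']$ as $w$. It equals $w$, because this component is complete. Thus (8) holds.

Suppose now that there is no such $u$. Since the components of $R[S']$ are complete, those that contain a neighbour of $v$ are disjoint from $I$. Let $O$ be any obstacle in $S'\cup\{v\}$. It contains $v$ and is connected, so its other nodes lie in these components. The nodes of $I\setminus\{v\}$ lie in other components of $R[S']$ and are unrelated to $v$. Hence $I\cap N[O]=\{v\}$, and (8) holds again.

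Put $Y'':=Y\setminus N[O]$. By induction there is a packing $\mathcal O''$ in $Y''$ with $I\cap Y''\subseteq S_{Y''}(\mathcal O'')$. Then $\mathcal O:=\mathcal O''\cup\{O\}$ is a packing in $Y$. Since $\max O=\max Y$, the scan for $\mathcal O$ skips all nodes of $N[O]$. The stable set $O^*$ has no neighbour in $Y''$, so it does not affect the decisions on $Y''$. Therefore

$$S_Y(\mathcal O)=S_{Y''}(\mathcal O'')\cup O^*,$$

and this set contains $I$ by (8). $\square$

*Proof of Theorem 2.* The vectors $x$ for which (1)–(6) can be solved form a convex set. We first show that it contains $\chi^M$ for every feasible matching $M$. Take $I$ from Lemma 2. By Lemma 3 some $S\in\mathcal S$ contains $I$. For $v\notin S$, the false literal of $v$ conflicts with a literal of a node in $S$, so it is $\ell_S(v)$. By Lemma 1, $\chi^M\in Q_S$. Put $x^S:=\chi^M$ and $\lambda_S:=1$, and set all other variables to zero.

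Conversely, take a solution of (1)–(6). If $\lambda_S=0$, then (2) gives $x^S=0$. If $\lambda_S>0$, then $x^S/\lambda_S$ lies in $Q_S$, and hence in $MSM(G,D,\mathcal U)$ by Lemma 1. By (1), $x$ is a convex combination of these points.

It remains to count the packings. Obstacles of types (a) and (c) are knots. An obstacle $O$ of type (b), with $p\prec s\prec\bar q$, becomes a knot when we add the node $w$ of $s$. This node lies in $N[O]$. By $(*)$, a literal that conflicts with $s$ conflicts with $p$, and one that conflicts with $\bar s$ conflicts with $q$. So adding $w$ does not change $N[O]$, and it preserves independence from all other sets.

Enlarging the members of a packing one at a time, we see that it has at most $t$ members. There are at most $\binom n3+\binom n2<n^3$ obstacles, whence $\pi\le n^{3t}$. $\square$

If $t=0$, then $\mathcal S=\{V\}$ and the auxiliary variables disappear. Let in addition $D$ be a dependence digraph and $U=\emptyset$. The groups are then the sets $\{u,\bar v\}$ with $u\prec v$, and $b(L)=0$ for each of them. For a given odd set $W$, the left side of (6) is smallest when $J$ consists of the groups with both nodes in $W$. If $T$ is the set of their masters $v$, then (6) becomes

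$$x(E(W))+\sum_{v\in T}\bigl(1-x(\delta(v))\bigr)\le\frac{|W|-1}{2}.$$

This is the MS-blossom inequality, so Theorem 2 contains Theorem 1(i).

For $k(D)\ge3$, Hefner and Kleinschmidt propose the MS-blossom inequalities of subdigraphs $D'$ with $k(D')\le2$ as cutting planes. These are insufficient already for $t=1$. Let $G$ be the complete bipartite graph on jobs $u_1,u_2,u_3$ and workers $w_1,w_2$, and let $D$ be a directed triangle on the jobs. Only the empty matching is feasible. The vector with all entries $\frac14$ is the average of the matchings

$$\{u_1w_1,u_2w_2\},\quad\{u_1w_2,u_2w_1\},\quad\{u_3w_1\},\quad\{u_3w_2\},$$

each of which matches both or neither of $u_1,u_2$. By symmetry, this vector satisfies all inequalities that are valid for any one such $D'$.

Theorem 2 also extends to rules that involve edges. Give each edge $e$ two literals with $z^S_e:=x^S_e$ and $z^S_{\bar e}:=\lambda_S-x^S_e$, and treat it as an element of $U$ in the definitions of knots and obstacles. An edge then belongs to no group, and fixing it by (4) selects a face. The proofs are unchanged, with $n+|E|$ in place of $n$ in the bound.

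## 3. A Cutting Plane Approach and Its Limits

There are exponentially many inequalities (6), but they can be generated as needed. Suppose that $(x^S,\lambda_S)$ satisfies (2) and (3). Form a graph whose nodes are the rows of (7) and one extra node $o$. Each column gives an edge which joins its two rows, or joins its only row to $o$. The capacity of this edge is $x^S_e$, $z^S_{\bar v}$ or $r(L)\lambda_S-z^S(L)$, respectively. Mark the rows with an odd right-hand side in (7), and mark $o$ if their number is odd.

The left sides of (6) are exactly the capacities of the cuts with an odd number of marked nodes on each side. The algorithm of Padberg and Rao [PR] finds a minimum such cut in polynomial time, and we compare its capacity with $\lambda_S$.

To state the limits of this approach, call a class of pairs $(D,U)$ *hereditary* if it is closed under

- renaming nodes,
- adding isolated nodes outside $U$, and
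- restricting to a node set $Y$, which keeps $U\cap Y$ and all implications $p\to q$ between literals of $Y$.

An instance over the class consists of a member $(D,U)$, any graph on its nodes with weights $c\in\mathbb Z_+^E$, and any capacity constraints with node set $U$.

**Theorem 3.**

- (i) *Linear optimization and separation over $MSM(G,D,\mathcal U)$ take time polynomial in the input size and $\pi$. In particular, they take polynomial time if $t$ is bounded.*
- (ii) *Over every hereditary class on which $t$ is unbounded, finding a feasible matching of maximum weight is NP-hard.*
- (iii) *Unless the Exponential Time Hypothesis fails, this problem has no algorithm with running time $f(t)\,n^{o(t)}$ for a computable function $f$. This holds even for dependence digraphs without capacity constraints.*

*Proof.* (i) Subsets of packings are packings. Hence all packings, and with them $\mathcal S$, can be listed by backtracking in time $\pi\cdot n^{O(1)}$. We have just solved the separation problem for (1)–(6). By the equivalence of separation and optimization [GLS] we can optimize over this system, and by Theorem 2 over $MSM(G,D,\mathcal U)$. A second application of the equivalence gives separation in the original variables.

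(ii) Knots have at most three nodes, so the restrictions to knots fall into finitely many isomorphism types. Hence there is a type $K$ such that the class contains the disjoint union of any number of copies of $K$, together with any number of isolated nodes.

Call literals $p,q$ *comparable* if $p\to q$ or $q\to p$. If two nodes are related, each literal of one is comparable with exactly one literal of the other. Indeed, contraposition gives at least one. If $p$ were comparable with both $q$ and $\bar q$, then one of $p,\bar p,q,\bar q$ would imply its own negation.

We build a *switch* from $K$. It has literals $p_1,\dots,p_h$, one for each of its nodes, where $h\in\{3,4\}$.

If $K$ is a triple, choose $p_1,p_2,p_3$ so that $p_2$ is comparable with $p_1$ and $p_3$. For an induced path we take $p_2$ on the middle node. Otherwise we take a chain $p_1\to p_2\to p_3$.

If $K$ is a pair $\{u,v\}$ with $u\in U$, take a second copy $\{u',v'\}$ and the capacity set $\{u,u'\}$ with bound 1. Put $p_1:=u$ and $p_3:=\bar u'$, so that the capacity constraint reads $z_{p_1}\le z_{p_3}$. Let $p_2$ be the literal of $v$ comparable with $p_1$, and $p_4$ the literal of $v'$ comparable with $p_3$.

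All remaining nodes of $U$ get singleton capacity sets with bound 1. In both cases every implication joins two of the $p_i$ or two of their negations. So making all $p_i$ true satisfies the constraints of the switch, and so does making all of them false. Moreover, the construction gives $h-1$ valid *switch inequalities* $z_{p_i}\le z_{p_j}$. They are all tight if and only if the $p_i$ have the same truth value, and each $p_i$ occurs in at most two of them.

We reduce from Exact Cover by 3-Sets [GJ]. Create a node for each element and a switch for each given triple $\{a_1,a_2,a_3\}$. If $h=4$, also create a private node $a_4$ with a pendant neighbour. Attach each $p_i$ to $a_i$ as follows. If $p_i=v$, add the edge $va_i$. If $p_i=\bar v$, add a new node $g$ and the edges $vg$ and $ga_i$. Call the element nodes, the nodes $a_4$ and the nodes $g$ *compulsory*.

In a matching that covers the compulsory nodes, $p_i$ is true exactly when $a_i$ is matched through its attachment to $p_i$. A node $a_4$ can otherwise use its pendant edge. Hence an exact cover exists if and only if some feasible matching makes all switch inequalities tight and covers all compulsory nodes.

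Add up the switch inequalities and the inequalities $2x(\delta(w))\le2$ for all compulsory $w$. This gives a valid inequality $c^{T}x\le\gamma$, which is attained if and only if an exact cover exists. Every edge meets a compulsory node and at most one switch node, so $c\ge0$.

(iii) Let $H$ be a simple graph on $\{1,\dots,m\}$ and let $k\ge4$. For distinct $i,j\in\{1,\dots,k\}$ create nodes $\alpha(i,a,j)$ for $1\le a\le m$ and $\beta(i,a,j)$ for $1\le a<m$. Define the teams

$$T(i,a):=\{\alpha(i,a,j),\ \beta(i,a-1,j)\mid j\ne i\},$$

where the $\beta$-nodes are omitted for $a=1$. Let $D$ have a directed cycle through each team and an arc from $T(i,a+1)$ to $T(i,a)$. Then $R$ is a union of $k$ disjoint complete graphs, and $t=k$.

In $G$, join $\alpha(i,a,j)$ to $\beta(i,a,j)$ for $a<m$, and join it to $\alpha(j,a',i)$ whenever $aa'$ is an edge of $H$. Let $c_e$ be the number of ends of $e$ in $\bigcup_iT(i,1)$.

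An MS-matching has weight $k(k-1)$ if and only if it covers all teams $T(i,1)$. In that case, for each $i$ it covers exactly $T(i,1),\dots,T(i,a_i)$ for some $a_i\ge1$. The $\beta$-nodes have degree one, so $\alpha(i,a,j)$ is matched to $\beta(i,a,j)$ for all $a<a_i$. Thus $\alpha(i,a_i,j)$ must be matched to $\alpha(j,a_j,i)$, and $a_1,\dots,a_k$ form a clique of $H$. Conversely, every clique of size $k$ gives such a matching.

Since $n\le2k^2m$, an algorithm as in (iii) would decide $k$-Clique in time $f'(k)\,m^{o(k)}$ for a computable $f'$. By [CHKX] this contradicts the Exponential Time Hypothesis. $\square$

For dependence digraphs without capacity constraints, all literals $p_i$ in the proof of (ii) can be taken positive. The graph is then bipartite, and all arcs of $D$ lie in one colour class. For such digraphs, the boundary given by (i) and (ii) therefore also holds in the scheduling model of [HK2], where workers are assigned to jobs and only jobs depend on each other.

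## References

- [B] E. Balas: Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics* 89 (1998), 3–44.
- [CHKX] J. Chen, X. Huang, I. A. Kanj, G. Xia: Strong computational lower bounds via parameterized complexity, *Journal of Computer and System Sciences* 72 (2006), 1346–1367.
- [DPSW] A. Darmann, U. Pferschy, J. Schauer, G. J. Woeginger: Paths, trees and matchings under disjunctive constraints, *Discrete Applied Mathematics* 159 (2011), 1726–1735.
- [EJ] J. Edmonds, E. L. Johnson: Matching: a well-solved class of integer linear programs, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, pp. 89–92.
- [GJ] M. R. Garey, D. S. Johnson: *Computers and Intractability*, Freeman, San Francisco, 1979.
- [GLMN] E. Galby, P. T. Lima, A. Munaro, A. Nikabadi: Maximum list $r$-colorable induced subgraphs in $kP_3$-free graphs, arXiv:2505.00412, 2025.
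- [GLS] M. Grötschel, L. Lovász, A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
- [H] A. Hefner: A min-max theorem for a constrained matching problem, *SIAM Journal on Discrete Mathematics* 10 (1997), 180–189.
- [HK1] A. Hefner, P. Kleinschmidt: A constrained matching problem, *Annals of Operations Research* 57 (1995), 135–145.
- [HK2] A. Hefner, P. Kleinschmidt: A polyhedral approach for a constrained matching problem, *Discrete & Computational Geometry* 17 (1997), 429–437.
- [JP] E. L. Johnson, M. W. Padberg: Degree-two inequalities, clique facets, and biperfect graphs, *Annals of Discrete Mathematics* 16 (1982), 169–187.
- [KKR] A. Kazda, V. Kolmogorov, M. Rolínek: Even delta-matroids and the complexity of planar Boolean CSPs, *ACM Transactions on Algorithms* 15 (2019); arXiv:1602.03124.
- [KLM] K. Kaparis, A. N. Letchford, I. Mourtos: On matroid parity and matching polytopes, *Discrete Applied Mathematics* 284 (2020), 322–331.
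- [LM] V. V. Lozin, R. Mosca: Maximum regular induced subgraphs in $2P_3$-free graphs, *Theoretical Computer Science* 460 (2012), 26–33.
- [PR] M. W. Padberg, M. R. Rao: Odd minimum cut-sets and $b$-matchings, *Mathematics of Operations Research* 7 (1982), 67–80.
- [S] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.
- [W] M. Walter: Complete description of matching polytopes with one linearized quadratic term for bipartite graphs, *SIAM Journal on Discrete Mathematics* 33 (2019); arXiv:1607.01880.
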